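# Heavy-Tailed Privacy Without Symmetry: Which Stable Mechanisms Are Private, and the Exact Budget of the SaS Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable noise suits distributed data analysis because independent shares added by many clients sum to noise of the same type. Zawacki and Abed proved that independent Symmetric alpha-Stable (SaS) coordinates with $1\le\alpha<2$ give pure Differential Privacy with some finite budget. We decide pure privacy for every stable law on $\mathbb R^m$, with arbitrary dependence and skewness. Each law protects exactly one linear subspace of shifts. This subspace is all of $\mathbb R^m$ precisely when $\alpha<2$ and no closed hemisphere carries the spectral measure. The budget is then at most $C_\alpha(m/\kappa)^{1/\alpha}\Delta/\gamma$, where $\kappa$ measures the distance from total skewness, $\gamma$ is the noise scale, and $\Delta$ is the sensitivity in a norm determined by the noise. For $\alpha\ge1$ and budgets up to order $m$, the dependence on $m$, $\Delta$ and $\gamma$ is optimal for every spectral measure. For the original SaS mechanism we find the budget exactly, for all $0<\alpha<2$, all dimensions and all $\ell_q$-sensitivities.

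## 1. INTRODUCTION

Statistics computed from personal records can reveal who contributed to them. Differential Privacy (Dwork et al., 2006) limits this risk by adding noise. When no single party can be trusted to generate the noise, clients may generate it in shares, and it helps if the sum of the shares has a known law. Stable laws have this property. The Gaussian is the best known of them, but it does not give pure privacy.

Zawacki and Abed (2025) showed that independent SaS coordinates do give pure privacy when $1\le\alpha<2$. Their theorem does not give the value of the budget, which they compute only for one Cauchy coordinate. Ito et al. (2021) had earlier used stable noise to protect linear dynamical systems. Reimherr and Awan (2019) reduce the budget of elliptical noise to a one-dimensional maximization. Şimşekli et al. (2024) prove approximate privacy for gradient descent with rotationally invariant stable noise.

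In analytic terms, the problem is to bound the logarithmic gradient of a density. Such bounds are known for rotationally invariant stable laws (Bogdan and Jakubowski, 2007). They are also known for kinetic processes whose driving Lévy density is comparable to a rotationally invariant one (Hou and Zhang, 2024). Both results rest on explicit two-sided density estimates. For a general spectral measure, even the rate of decay of the density varies with the direction (Watanabe, 2007). Skewness is a further obstacle. A skewed stable vector need not have a symmetric stable summand, and it can be far less private than the symmetric law with the same scale in every direction (Remark 11).

This paper makes three contributions. First, Theorem 9 determines for every stable law and every query whether the mechanism is purely private, and bounds its budget. The proof uses no tail estimates. Second, Theorem 10 gives a matching lower bound. Third, Theorem 13 gives the exact budget of the mechanism of Zawacki and Abed. This yields the scaling law they proposed, with its best constant.

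Section 2 collects the tools, and Section 3 defines the mechanism. Section 4 proves the privacy theorem. Section 5 contains the lower bound and the exact formula. Section 6 treats the resulting error, and Section 7 lists what remains open.

## 2. BACKGROUND

Throughout, $c,C$ are positive absolute constants and $c_\alpha,C_\alpha$ are positive constants depending only on $\alpha$. Their values may change between occurrences. We write $y_+=\max(y,0)$.

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if
$$\Pr[\mathcal M(\mathcal D_1)\in A]\le e^\varepsilon\Pr[\mathcal M(\mathcal D_2)\in A]$$
for all neighboring datasets $\mathcal D_1\simeq\mathcal D_2$ and all Borel sets $A$. The sensitivity of an $\mathbb R^m$-valued query $f$ in a given norm is $\sup_{\mathcal D_1\simeq\mathcal D_2}\|f(\mathcal D_1)-f(\mathcal D_2)\|$.

**Definition (Budget of a Shift).** For a random vector $Y$ and $h\in\mathbb R^m$, let $\varepsilon_Y(h)$ be the least $\varepsilon\ge0$ such that $\Pr[Y\pm h\in A]\le e^\varepsilon\Pr[Y\in A]$ for both signs and all Borel $A$. If there is no such $\varepsilon$, set $\varepsilon_Y(h)=\infty$. ◀

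The least budget of $f+\gamma Y$ is the supremum of $\varepsilon_Y\big((f(\mathcal D_1)-f(\mathcal D_2))/\gamma\big)$ over neighbors. If $Y$ has a positive continuous density $p$, then $\varepsilon_Y(h)=\sup_x|\ln p(x+h)-\ln p(x)|$.

**Lemma 1 (Properties of the Budget).**

(a) $\varepsilon_Y(h)$ is subadditive in $h$ and is unchanged by translating $Y$.

(b) If $Z$ is independent of $Y$, then $\varepsilon_{Y+Z}(h)\le\varepsilon_Y(h)$.

(c) If $Y_n\to Y$ in law, then $\varepsilon_Y(h)\le\liminf_n\varepsilon_{Y_n}(h)$.

*Proof.* For (a), apply the definition to translates of $A$. For (b), condition on $Z$. For (c), the defining inequality is equivalent to $\mathbb EF(Y\pm h)\le e^\varepsilon\mathbb EF(Y)$ for all bounded continuous $F\ge0$. ∎

### 2.2 Log-Concave Densities and Poisson Processes

We use four classical facts.

- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
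- **Karlin et al. (1961).** If $G$ is log-concave and integrable on $(0,\infty)$, then the numbers $M_j=\int_0^\infty t^{j-1}G(t)\,dt/(j-1)!$ satisfy $M_j^2\ge M_{j-1}M_{j+1}$ for $j\ge2$.
- **Brascamp and Lieb (1976);** see also Bobkov and Ledoux (2000). Let $e^{-U}$ be a probability density on an open convex set, with $U\in C^2$ and $\nabla^2U\succ0$. Then $\operatorname{Var}F\le\mathbb E\langle\nabla F,(\nabla^2U)^{-1}\nabla F\rangle$ for square-integrable $F\in C^1$.
- **Mecke's formula** (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\Pi$ with finite intensity $\nu$ and measurable $F\ge0$, we have $\mathbb E\sum_{v\in\Pi}F(v,\Pi)=\int\mathbb EF(v,\Pi\cup\{v\})\,\nu(dv)$.

The next lemma is also essentially due to Brascamp and Lieb. We include its short proof.

**Lemma 2 (Hessian of a Marginal).** Let $U\in C^2$ have positive definite Hessian on an open convex set $\Omega$, and let $B$ be a linear surjection. Put $e^{-\phi(x)}=\int_{\Omega\cap\{Bt=x\}}e^{-U}$, and let $\mathbb E_x$ denote expectation under the normalized integrand. Let $Bz=h$. Suppose that $\partial_h^je^{-\phi}=\int\partial_z^je^{-U}$ for $j=1,2$, and that the expectations below are finite. Then $\partial_h\phi=\mathbb E_x\partial_zU$, and
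$$h^T\big(\mathbb E_x[B(\nabla^2U)^{-1}B^T]\big)^{-1}h\ \le\ \partial_h^2\phi\ =\ \mathbb E_x\partial_z^2U-\operatorname{Var}_x(\partial_zU).\tag{1}$$

*Proof.* The identities follow by differentiation. Put $D=\nabla^2U$. The Brascamp–Lieb inequality on the fiber gives
$$\operatorname{Var}_x(\partial_zU)\le\mathbb E_x\max_{y\in\ker B}(2y^TDz-y^TDy)=\mathbb E_x\Big[z^TDz-\min_{Bz'=h}z'^TDz'\Big].$$
The minimum equals $h^T(BD^{-1}B^T)^{-1}h$. Now apply Jensen's inequality to the convex map $M\mapsto h^TM^{-1}h$. ∎

## 3. The General alpha-Stable Mechanism

**Definition (Stable Mechanism).** Let $0<\alpha<2$ and let $\sigma$ be a finite measure on the unit sphere of $\mathbb R^m$. A vector $Y$ is $\alpha$-stable with *spectral measure* $\sigma$ if it is infinitely divisible, has no Gaussian part, and has Lévy measure
$$\mu(A)=k_\alpha\int\!\!\int_0^\infty\mathbf 1_A(r\theta)\,\frac{dr}{r^{1+\alpha}}\,\sigma(d\theta),\qquad \frac1{k_\alpha}=\int_0^\infty\frac{1-\cos r}{r^{1+\alpha}}\,dr .$$
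The *stable mechanism* with scale $\gamma>0$ returns $f(\mathcal D)+\gamma Y$. ◀

Every non-Gaussian stable law has this form (Sato, 1999, Theorem 14.3). With this normalization,
$$|\mathbb Ee^{i\langle t,Y\rangle}|=e^{-\Psi(t)},\qquad\Psi(t)=\int|\langle t,\theta\rangle|^\alpha\,\sigma(d\theta).$$
The SaS mechanism is the case $\sigma=\frac12\sum_i(\delta_{e_i}+\delta_{-e_i})$.

**Definition (Two-Sided Spectral Measure).** The measure $\sigma$ is *two-sided on a subspace* $M$ if $\sigma\{\theta\in M:\langle t,\theta\rangle>0\}>0$ for every nonzero $t\in M$. If this holds for $M=\mathbb R^m$, we call $\sigma$ *two-sided* and put
$$\kappa=\min_{|t|=1}\frac{\int\langle t,\theta\rangle_+^\alpha\,\sigma(d\theta)}{\Psi(t)},\qquad\|h\|_\sigma=\max\{\langle h,t\rangle:\Psi(t)\le1\}.\quad ◀$$

Thus $\sigma$ is two-sided exactly when no closed hemisphere carries it. In that case $Y$ has a smooth density by Fourier inversion, and $\kappa>0$ by compactness. If $\beta(t)$ is the usual skewness parameter of $\langle t,Y\rangle$, then $\kappa=\frac12(1-\max_t|\beta(t)|)$.

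**Lemma 3 (The Protected Subspace).** There is a largest subspace $L$ on which $\sigma$ is two-sided. It is the last term of a chain $\mathbb R^m=L_0\supset L_1\supset\cdots$ with $L_{j+1}=L_j\cap t_j^\perp$, where $0\ne t_j\in L_j$ and $\langle t_j,\theta\rangle\le0$ for $\sigma$-almost every $\theta\in L_j$.

*Proof.* A vector $t_j$ exists whenever $\sigma$ is not two-sided on $L_j$. The chain therefore ends at a subspace on which $\sigma$ is two-sided, possibly $\{0\}$. Suppose $\sigma$ is two-sided on $M\subset L_j$. The projection of $t_j$ onto $M$ has nonpositive inner product with almost every $\theta\in M$, so this projection is zero. Hence $M\subset L_{j+1}$, and by induction $M\subset L$. ∎

We approximate $Y$ by mixtures of log-concave laws, using a shot-noise representation of the kind studied by Bondesson (1982). Let $T,T_1,T_2,\dots$ be independent with the gamma density $g(t)=t^3e^{-t}\mathbf 1_{t>0}/6$. Fix $\rho>0$. A *configuration* is a finite list $V=(v_1,\dots,v_N)$ of vectors that includes $\pm\rho e_1,\dots,\pm\rho e_m$. Put $X_V=\sum_iT_iv_i$.

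**Lemma 4 (Gamma Approximation).** Let $\Pi$ be a Poisson process of points $r\theta$, independent of the $T_i$, with finite intensity
$$\nu_\rho=\frac{k_\alpha}{\mathbb ET^\alpha}\,\mathbf 1_{r\ge\rho/2}\,\frac{dr}{r^{1+\alpha}}\,\sigma(d\theta).$$
Let $V$ consist of $\Pi$ and the vectors $\pm\rho e_j$, and put $Y^\rho=X_V$. Then suitable translates of $Y^\rho$ converge in law to $Y$ as $\rho\downarrow0$.

*Proof.* The terms belonging to $\pm\rho e_j$ tend to zero. The rest is compound Poisson, and its Lévy measure is the image of $\nu_\rho\otimes\operatorname{law}(T)$ under $(v,T)\mapsto Tv$. Dilating $r$ by $T$ multiplies the measure $r^{-1-\alpha}dr$ by $T^\alpha$. These Lévy measures therefore increase to $\mu$. Dominated convergence in the Lévy–Khintchine formula completes the proof. ∎

## 4. Pure Differential Privacy of the Stable Mechanism

We attach to each point of a configuration a *leverage*, and the leverages sum to $m$. We then show that if the density falls quickly in a direction $\theta$, a point of constant leverage can be inserted in that direction while keeping a constant fraction of the density. Mecke's formula turns these two facts into a bound on how quickly the density can fall.

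The local norms below are those of the logarithmic barrier in interior-point theory (Nesterov and Nemirovskii, 1994). Bounding the leverage of an added point through the total leverage is an idea used in matrix sampling (Cohen et al., 2015).

For a fixed configuration, let $p_V=e^{-\phi}$ be the density of $X_V$. It is positive and log-concave. At a point $x$, define
$$s_i=1-\langle\nabla\phi(x),v_i\rangle,\qquad H=\sum_i\frac{v_iv_i^T}{s_i^2},\qquad|h|_x=(h^TH^{-1}h)^{1/2},\qquad\ell(v_i;V)=\frac{|v_i|_x^2}{s_i^2}.$$
The next lemma shows that $s_i>0$. From $v_iv_i^T/s_i^2\preceq H$ and $\operatorname{tr}(H^{-1}H)=m$ we then obtain
$$0\le\ell(v_i;V)\le1,\qquad\sum_i\ell(v_i;V)=m.\tag{2}$$

**Lemma 5 (Dimension-Free Hessian Bounds).** The function $\phi$ is $C^2$ and has bounded gradient. With $\mathbb E_x$ denoting expectation given $X_V=x$,
$$s_i=3\,\mathbb E_xT_i^{-1}>0,\qquad\mathbb E_xT_i^2\le\frac{20}{s_i^2},\qquad\tfrac17H^{-1}\preceq\nabla^2\phi\preceq\tfrac12H^{-1},\qquad H\succeq\rho^2I.\tag{3}$$

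*Proof.* Apply Lemma 2 with $\Omega=(0,\infty)^N$, $U(t)=\sum_i(t_i-3\ln t_i)$ and $Bt=\sum_it_iv_i$. The function $g$ is $C^2$ on $\mathbb R$, and $g$, $g'$, $g''$, $t^{-2}g$ and $t^2g$ are all $O(e^{-|t|/2})$. This justifies the differentiations and makes the expectations finite. It also shows that $p_V$ is $C^2$ and is bounded together with its first two derivatives.

Taking $z=e_i$ gives $s_i=3\mathbb E_xT_i^{-1}$ and
$$0\le\partial_{v_i}^2\phi=3\,\mathbb E_xT_i^{-2}-9\operatorname{Var}_x(T_i^{-1})=s_i^2-6\,\mathbb E_xT_i^{-2}.$$
Hence, for every $z$ with $Bz=h$,
$$\partial_h^2\phi\le3\sum_iz_i^2\,\mathbb E_xT_i^{-2}\le\tfrac12\sum_iz_i^2s_i^2.$$
Minimizing over $z$ gives $\nabla^2\phi\preceq\frac12H^{-1}$.

The vectors other than $v_i$ span $\mathbb R^m$. By Prékopa's theorem, the conditional density of $T_i$ is therefore proportional to $t^3G(t)$ with $G$ log-concave. In the notation of Section 2.2, $s_i=M_3/M_4$ and
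$$\mathbb E_xT_i^2=20\,M_6/M_4\le20\,(M_4/M_3)^2=20/s_i^2.$$
Consequently $\mathbb E_x[B(\nabla^2U)^{-1}B^T]=\frac13\sum_i\mathbb E_x[T_i^2]\,v_iv_i^T\preceq7H$, and (1) gives the lower bound.

Finally, the two numbers $s_i$ belonging to $\pm\rho e_j$ are positive and sum to $2$. Thus $|\partial_j\phi|\le1/\rho$. One of the two is at most $1$, which gives $H\succeq\rho^2I$. ∎

**Lemma 6 (Behavior Along a Line).** Fix $x$ and $\theta\ne0$. Put $a=|\theta|_x$, $b=\langle\nabla\phi(x),\theta\rangle$ and $\chi(w)=\phi(x-w\theta)-\phi(x)$. Then
$$1/\chi''(w)\le7\,(1/a+|w|/2)^2\quad\text{for all }w,\tag{4}$$
$$\chi''(w)\le2a^2\quad\text{and}\quad\chi(w)\le-bw+a^2w^2\quad\text{for }|w|\le1/a.\tag{5}$$

*Proof.* Evaluate $s_i$ and $H$ at $x-w\theta$, and let $n(w)=|\theta|_{x-w\theta}$. By Cauchy–Schwarz, (3) and (2),
$$|s_i'|=|v_i^T\nabla^2\phi\,\theta|\le\tfrac12|v_i|_{x-w\theta}\,n\le\tfrac12s_in.$$
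Hence $-nH\preceq H'\preceq nH$, and so $|(n^2)'|\le n^3$. This says that $|(1/n)'|\le\frac12$. Therefore $|1/n(w)-1/a|\le|w|/2$.

By (3), $n^2/7\le\chi''\le n^2/2$, and both bounds on $\chi''$ follow. The last claim follows by integration, since $\chi(0)=0$ and $\chi'(0)=-b$. ∎

**Lemma 7 (Inserting a Point).** In the notation of Lemma 6, suppose that $b\ge-a$ and $1/(2a)\le r\le1/a$. Let $\tilde V=V\cup\{r\theta\}$. Then, at the point $x$,
$$p_{\tilde V}(x)\ge c\,e^{b_+/(4a)}\,p_V(x),\qquad\ell(r\theta;\tilde V)\ge c.$$

*Proof.* By (5),
$$\frac{p_{\tilde V}(x)}{p_V(x)}=\int_0^\infty g(t)e^{-\chi(rt)}dt\ge\int_{1/2}^1g(t)e^{brt-1}dt.$$
On this range $1/(4a)\le rt\le1/a$, so $brt\ge b_+/(4a)-1$. This proves the first claim.

Given $X_{\tilde V}=x$, the coefficient $T$ of the new point has density proportional to $t^3G(t)$, where $G(t)=e^{-t-\chi(rt)}$. Let $s=3\mathbb E_xT^{-1}$ be the value of $s_i$ for this point. By (5), $\chi'\le-b+2a\le3a$ on $[0,1/a]$. Thus $(\ln G)'\ge-4$ on $[0,1]$, and
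$$t^2G(t)\le2e^2\,(t+\tfrac12)^3\,G(t+\tfrac12)\qquad(0\le t\le\tfrac12).$$
For $t\ge\frac12$ we have $t^2G(t)\le2t^3G(t)$. Integrating the two inequalities gives $s\le6(e^2+1)<51$.

Write $p_{\tilde V}=e^{-\tilde\phi}$. Apply Lemma 2 in two variables, with
$$U(t,w)=t-3\ln t+\chi(w),\qquad B(t,w)=rt-w,\qquad z=(0,-1).$$
The marginal at $y$ is a constant multiple of $p_{\tilde V}(x+y\theta)$. The hypotheses hold because $e^{-\chi}$, $\chi'$ and $\chi''$ are bounded, and because of (4). At $y=0$, formulas (1), (4) and (3) give
$$\frac1{\partial_\theta^2\tilde\phi(x)}\le\mathbb E_x\Big[\frac{r^2T^2}3+\frac1{\chi''(rT)}\Big]\le\frac{14}{a^2}+4r^2\,\mathbb E_xT^2\le\frac{14}{a^2}+\frac{80r^2}{s^2}.$$
The upper Hessian bound in (3), applied to $\tilde V$, now yields
$$\ell(r\theta;\tilde V)\ge\frac{2r^2\,\partial_\theta^2\tilde\phi(x)}{s^2}\ge\frac2{14s^2/(ra)^2+80}\ge\frac2{56\cdot51^2+80}.\qquad∎$$

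We now average over configurations.

**Lemma 8 (Small Shifts).** There is a constant $A_\alpha$, depending only on $\alpha$, with the following property. If $\sigma$ is two-sided and $\tau=(A_\alpha m/\kappa)^{1/\alpha}\|h\|_\sigma<1$, then
$$\varepsilon_Y(h)\le-\ln\big(1-\tau^{\min(\alpha,1)}\big).$$

*Proof.* By Lemmas 1 and 4, it suffices to prove the bound for $Y^\rho$. Its density $p^\rho=\mathbb Ep_V$ is positive and finite. Fix $x$, and let $Q$ be the law of $V$ reweighted by $p_V(x)/p^\rho(x)$. For unit vectors $\theta$, let $a(\theta)$ and $b(\theta)$ be as in Lemma 6, and put
$$J(V)=\int\big(a(\theta)+b(\theta)\big)_+^\alpha\,\sigma(d\theta).$$

By (2) and Mecke's formula,
$$m\,p^\rho(x)\ge\mathbb E\Big[p_V(x)\sum_{v\in\Pi}\ell(v;V)\Big]=\mathbb E\int p_{V\cup\{v\}}(x)\,\ell(v;V\cup\{v\})\,\nu_\rho(dv).$$
Keep only the points $v=r\theta$ covered by Lemma 7. They satisfy $r\ge\rho/2$, because $a\le1/\rho$ by (3). Since $\int_{1/(2a)}^{1/a}r^{-1-\alpha}dr\ge a^\alpha\ln2$, we get
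$$m\ge c_\alpha\,\mathbb E_Q\int_{\{b\ge-a\}}a^\alpha e^{b_+/(4a)}\,\sigma(d\theta).$$
For $u\ge0$ we have $(1+u)^\alpha\le Ce^{u/4}$. Hence, for a suitable $A_\alpha$,
$$\mathbb E_QJ\le A_\alpha m.\tag{6}$$

Suppose $t^THt\le1$. Then $\langle\nabla\phi(x)+t,\theta\rangle\le b(\theta)+a(\theta)$ for all $\theta$, so the definition of $\kappa$ gives $\Psi(\nabla\phi(x)+t)\le J/\kappa$. It follows that $|\langle h,\nabla\phi(x)+t\rangle|\le(J/\kappa)^{1/\alpha}\|h\|_\sigma$. Maximizing over $t$,
$$Z:=|\langle h,\nabla\phi(x)\rangle|+|h|_x\le(J/\kappa)^{1/\alpha}\|h\|_\sigma.$$
By (6), $\mathbb E_QZ^\alpha\le\tau^\alpha$.

If $Z\le1$, then (5) with $\theta=h$ and $w=\mp1$ gives $\phi(x\pm h)-\phi(x)\le Z$. In all cases, therefore, $p_V(x\pm h)\ge(1-\min(Z,1))\,p_V(x)$. Averaging over $V$,
$$\frac{p^\rho(x\pm h)}{p^\rho(x)}\ge1-\mathbb E_Q\min(Z,1)\ge1-\tau^{\min(\alpha,1)}.$$
The last step uses Jensen's inequality if $\alpha\ge1$, and $\min(Z,1)\le Z^\alpha$ if $\alpha<1$. Since $x$ was arbitrary, the lemma follows. ∎

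These lemmas lead to the main result.

**Theorem 9 (Pure Privacy of All Stable Mechanisms).** Let $Y$ be any $\alpha$-stable vector in $\mathbb R^m$ with $0<\alpha<2$, and let $L$ be the subspace of Lemma 3.

(i) If $L=\mathbb R^m$, then for all $h$,
$$\varepsilon_Y(h)\le C_\alpha\,(m/\kappa)^{1/\alpha}\,\|h\|_\sigma .$$

(ii) In general, $\varepsilon_Y(h)=\infty$ for $h\notin L$. For $h\in L$ we have $\varepsilon_Y(h)=\varepsilon_{Y_L}(h)$, where $Y_L$ is a stable vector in $L$ with spectral measure $\sigma|_L$. Part (i) applies to $Y_L$ inside $L$.

Hence, for a query of finite sensitivity, the stable mechanism is purely differentially private if and only if $f(\mathcal D_1)-f(\mathcal D_2)\in L$ for all neighbors. If $\sigma$ is two-sided and $f$ has sensitivity $\Delta$ in the norm $\|\cdot\|_\sigma$, the budget is at most $C_\alpha(m/\kappa)^{1/\alpha}\Delta/\gamma$.

*Proof.* *Part (i) for $\alpha\ge1$.* Define $\tau$ as in Lemma 8. For $n>\tau$,
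$$\varepsilon_Y(h)\le n\,\varepsilon_Y(h/n)\le-n\ln(1-\tau/n).$$
The right side tends to $\tau$ as $n\to\infty$.

*Part (i) for $\alpha<1$.* Let $n=\lfloor1/\alpha\rfloor+1$. The density $p$ of $Y$ is the $n$-fold convolution of a stable density $\bar p$ with spectral measure $\sigma/n$. This measure has the same $\kappa$, and $\|h\|_{\sigma/n}=n^{1/\alpha}\|h\|_\sigma$. By Lemmas 8 and 1(a), both densities are positive.

Take $h$ with $\|h\|_\sigma^\alpha=\kappa/(2A_\alpha mn)$, and write $D_uF=F(\cdot+uh)-F$. For $0\le u\le1$, Lemma 8 places $\bar p(x+uh)/\bar p(x)$ between $1-u^\alpha/2$ and its reciprocal. Thus $|D_u\bar p|\le u^\alpha\bar p$. Differences commute with convolution, so
$$|D_up|\le p,\qquad|D_u^np|=|(D_u\bar p)^{*n}|\le u^{n\alpha}p.$$

Fix $x$ and put $F(u)=p(x+uh)/p(x)$ on $[0,1]$. Then $\|F\|_\infty\le2$, and the $n$-th modulus of smoothness satisfies $\omega_n(F,u)\le2u^{n\alpha}$. Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2, Theorem 8.1) states that, for small $u$,
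$$\omega_1(F,u)\le C_n\,u\Big(\|F\|_\infty+\int_u^1\omega_n(F,w)\,\frac{dw}{w^2}\Big).$$
Since $n\alpha>1$, we get $|\partial_h\ln p(x)|=|F'(0)|\le C_\alpha$. Rescaling $h$ and integrating along segments proves (i).

*Part (ii).* Let $Y_j$ be a stable vector in $L_j$ with spectral measure $\sigma|_{L_j}$, and let $t=t_j$ be as in Lemma 3. The variable $Z=\langle t,Y_j\rangle$ has no positive jumps. Hence $\mathbb Ee^{\lambda Z}<\infty$ for all $\lambda>0$ (Sato, 1999, Theorem 25.17).

Suppose $h\in L_j$ and $d=|\langle t,h\rangle|>0$. Choose $y$ with $\Pr[Z>y]>0$. If $\varepsilon=\varepsilon_{Y_j}(h)$ were finite, then $\Pr[Z>y+kd]\ge e^{-k\varepsilon}\Pr[Z>y]$ for all $k\ge1$. This would make $\mathbb Ee^{\lambda Z}$ infinite for $\lambda>\varepsilon/d$. So $\varepsilon_{Y_j}(h)=\infty$ on $L_j\setminus L_{j+1}$.

Now let $h\in L_{j+1}$. Reweight the law of $Y_j$ by $e^{\lambda\langle t,\cdot\rangle}$ and normalize. The weight is invariant under translation by $h$, so the budget of $h$ does not increase. By the exponential moment formula in the same theorem of Sato, the new law is infinitely divisible, has no Gaussian part, and has Lévy measure $e^{\lambda\langle t,v\rangle}\mu|_{L_j}(dv)$.

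As $\lambda\to\infty$, this measure decreases to $\mu|_{L_{j+1}}$. By dominated convergence in the Lévy–Khintchine formula, translates of the reweighted laws converge to the law of $Y_{j+1}$. Lemma 1(c) gives $\varepsilon_{Y_{j+1}}(h)\le\varepsilon_{Y_j}(h)$. Lemma 1(b) gives the reverse inequality, because $Y_{j+1}$ is an independent summand of $Y_j$. Induction along the chain proves (ii). ∎

The exponential moment argument also gives $\varepsilon_Y(h)=\infty$ for Gaussian $Y$ and every $h\ne0$. The classification thus covers all $0<\alpha\le2$.

## 5. Privacy Scaling with Noise

### 5.1 Level of privacy for a general spectral measure

The factor $m^{1/\alpha}$ in Theorem 9 is necessary. We show this with a volume argument in the manner of Hardt and Talwar (2010).

**Theorem 10 (Matching Lower Bound).** Let $\sigma$ be two-sided and suppose that $K=\{\Psi\le1\}$ is convex. This holds whenever $\alpha\ge1$, and for rotationally invariant noise of any index. Then, for all $s>0$,
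$$c_\alpha\min\{m,\ m^{1/\alpha}s\}\ \le\ \sup_{\|h\|_\sigma\le s}\varepsilon_Y(h)\ \le\ C_\alpha\,\kappa^{-1/\alpha}\,m^{1/\alpha}s .$$

*Proof.* The upper bound is Theorem 9. Let $\varepsilon$ be the supremum, and let $\tilde p$ be the density of $Y-Y'$, where $Y'$ is an independent copy of $Y$. Fourier inversion gives
$$\tilde p(0)=(2\pi)^{-m}\int e^{-2\Psi}=(2\pi)^{-m}\,2^{-m/\alpha}\,\Gamma(1+m/\alpha)\operatorname{vol}K.$$
The unit ball of $\|\cdot\|_\sigma$ is the polar body $K^\circ$. By Lemma 1, $\tilde p\ge e^{-k\varepsilon}\tilde p(0)$ on $ksK^\circ$ for every integer $k\ge1$.

Kuperberg (2008) proved that $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge\pi^m/m!$ for symmetric convex bodies. Integrate $\tilde p$ over $ksK^\circ$, and use $\Gamma(1+y)\ge(y/e)^y$ and $m!\le m^m$. This gives
$$1\ge e^{-k\varepsilon}(ku)^m,\qquad u=\tfrac12(2e\alpha)^{-1/\alpha}\,m^{1/\alpha-1}s .$$
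Taking $k=\lceil e/u\rceil$ yields $\varepsilon\ge m/k\ge\frac m2\min(1,u/e)$. ∎

**Remark 11 (Skewness Changes the Budget).** A skewed law need not have a budget comparable to that of the symmetric law with the same $\Psi$, even when $\kappa=\frac12$.

Take $\alpha=1$ and $m\ge3$ odd. Let $v_i=e_i$ for $1\le i\le m$, and let $v_0=-(1,\dots,1)$. Put $Y=\sum_{i=0}^mS_iv_i$, where the $S_i$ are independent standard $1$-stable variables with only positive jumps. Since $\sum_iv_i=0$, we have $\kappa=\frac12$. The symmetric law with the same $\Psi$ has Cauchy coefficients. By Lemma 1(b), its budget at $v_0$ is at most $1$.

For $Y$ itself, consider the median of the coordinates, $Z=\operatorname{med}(S_1,\dots,S_m)-S_0$. For a large absolute constant $R$,
$$\Pr[|\operatorname{med}(S_1,\dots,S_m)|>R]\le2^m\Pr[|S_1|>R]^{m/2}\le e^{-m},$$
and $\Pr[Z>-2R]\ge\frac12$. Also $\mathbb Ee^{-mS_0}=e^{(2/\pi)m\ln m}$ (Samorodnitsky and Taqqu, 1994, Proposition 1.2.12). Markov's inequality then gives $\Pr[Z>R+1+\ln m]\le2e^{-m}$. Shifting $Y$ by $-v_0$ adds $1$ to $Z$, so
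$$\varepsilon_Y(v_0)\ge\frac{m-\ln4}{\lceil3R+1+\ln m\rceil}\ge\frac{c\,m}{\ln m}.$$

### 5.2 Exact level of privacy of the SaS mechanism

Now let $p$ be the density on $\mathbb R$ with characteristic function $e^{-|t|^\alpha}$, where $0<\alpha<2$. Put $\psi=-p'/p$. The density is smooth, positive, even and unimodal. It is real-analytic on $(0,\infty)$ and comparable to $(1+|x|)^{-1-\alpha}$ (Zolotarev, 1986).

An exact budget requires the shape of $\psi$. We obtain it from the factorization with which Simon (2015) and Kwaśnicki (2020), following Yamazato (1978), proved that stable densities are bell-shaped.

**Lemma 12 (The Score Has One Peak).** There is $x_\alpha>0$ such that $\psi$ increases strictly from $0$ on $[0,x_\alpha]$ and decreases strictly to $0$ on $[x_\alpha,\infty)$.

*Proof.* The Lévy density of $p$ is $\int_0^\infty e^{-u|x|}\,ku^\alpha\,du$ for some $k>0$. Splitting $ku^\alpha$ into its integer and fractional parts gives a factorization $p=p_1*p_2$.

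The integer part contributes the Lévy density $\sum_{n\ge1}e^{-u_n|x|}/|x|$, where $u_n=(n/k)^{1/\alpha}$. So $p_1$ has characteristic function $\prod_n(1+t^2/u_n^2)^{-1}$, with $\sum_nu_n^{-2}<\infty$. It is a bounded Pólya frequency function. Convolution with such a function does not increase the number of sign changes of a bounded function (Schoenberg, 1950). Pointwise limits cannot increase the number of sign changes either. By truncation, the property extends to integrable functions.

The fractional part $\eta(u)$ contributes $Z-Z'$, where $Z,Z'\ge0$ are independent with zero drift and Lévy density $\int_0^\infty e^{-ux}\eta(u)\,du$. Here $0\le\eta\le1$ and $\int_0^1\eta(u)\,du/u<\infty$. By Steutel's theorem (Sato, 1999, Theorem 51.12), such a law is a mixture of exponential laws and a point mass at $0$. The point mass is absent, because the Lévy measure has total mass $\int_0^\infty\eta(u)\,du/u=\infty$.

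On $(0,\infty)$, the difference of two independent exponential variables has a density proportional to a decreasing exponential. Hence $p_2$ is even, and on $(0,\infty)$ it is positive, decreasing and log-convex.

Fix $s,\lambda>0$. The ratio $p_2(x+s)/p_2(x)$ is at least $1$ for $x<-s/2$. It decreases on $(-s/2,0)$ and is nondecreasing on $(0,\infty)$. So $p_2(\cdot+s)-e^{-\lambda s}p_2$ has at most two sign changes, and therefore so does $p(\cdot+s)-e^{-\lambda s}p$. Dividing by $s$ and letting $s\downarrow0$ shows that $\psi-\lambda$ has at most two sign changes.

On $[0,\infty)$ we have $\psi\ge0$ and $\psi(0)=0$. The polynomial tail of $p$ forces $\liminf_{x\to\infty}\psi(x)=0$. Suppose that $\psi(x_2)<\min\{\psi(x_1),\psi(x_3)\}$ for some $0<x_1<x_2<x_3$. A level $\lambda$ between the two sides would then produce four sign changes. So $\psi$ is nondecreasing and then nonincreasing. It is analytic and nonconstant on $(0,\infty)$, so both monotonicities are strict. ∎

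**Theorem 13 (Exact Budget of the SaS Mechanism).** Let $0<\alpha<2$. For each $s>0$, the equation $\psi(y)=\psi(y+s)$ has exactly one positive solution $y_s$. The function
$$\mathcal E_\alpha(s)=\ln\frac{p(y_s)}{p(y_s+s)},\qquad\mathcal E_\alpha(0)=0,$$
is increasing and concave. For $1\le q\le\infty$, the least $\varepsilon$ for which the $m$-dimensional SaS mechanism is $\varepsilon$-DP for all queries of $\ell_q$-sensitivity $\Delta_q$ is
$$\varepsilon=m\,\mathcal E_\alpha\!\left(\frac{\Delta_q}{\gamma\,m^{1/q}}\right).\tag{7}$$

*Proof.* For $0<\lambda<\psi(x_\alpha)$, Lemma 12 shows that $\{\psi>\lambda\}$ is an interval. As $\lambda$ grows, its length decreases continuously and strictly from $\infty$ to $0$. Exactly one level $\lambda_s$ gives length $s$, and the left endpoint of that interval is the unique solution $y_s$.

For all $y\in\mathbb R$ and $\lambda>0$,
$$\ln\frac{p(y)}{p(y+s)}=\int_y^{y+s}\psi\ \le\ \lambda s+\int_{\mathbb R}(\psi-\lambda)_+ ,$$
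with equality at $(y_s,\lambda_s)$. So $\mathcal E_\alpha(s)$ is the maximum of the left side over $y$, and also the minimum of the right side over $\lambda$. Since $p$ is even, the first description identifies $\mathcal E_\alpha(s)$ as the one-dimensional budget of the shift $s$. The second shows that $\mathcal E_\alpha$ is increasing and concave.

The privacy loss of a product density is maximized one coordinate at a time. For $\|h\|_q\le\Delta_q$, Jensen's and Hölder's inequalities give
$$\varepsilon_Y(h/\gamma)=\sum_i\mathcal E_\alpha\Big(\frac{|h_i|}\gamma\Big)\le m\,\mathcal E_\alpha\Big(\frac{\|h\|_1}{m\gamma}\Big)\le m\,\mathcal E_\alpha\Big(\frac{\Delta_q}{\gamma m^{1/q}}\Big).$$
Equality holds for $h=\Delta_qm^{-1/q}(1,\dots,1)$. This shift is realized by the query that multiplies $h$ by the number of records. ∎

**Corollary 14 (Large and Small Scales).** For every $m$ and $\gamma$, the SaS mechanism is $\psi(x_\alpha)\Delta_1/\gamma$-DP. For $q=1$, the ratio of (7) to this bound tends to $1$ as $m\gamma/\Delta_1\to\infty$. For fixed $m$ and $\gamma\to0$, the budget (7) equals $m(1+\alpha)\ln(\Delta_q/\gamma)+O(1)$.

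*Proof.* We have $\mathcal E_\alpha(s)=\max_y\int_y^{y+s}\psi\le\psi(x_\alpha)s$, and the ratio of the two sides tends to $1$ as $s\to0$. Since $p$ is comparable to $(1+|x|)^{-1-\alpha}$, we also have $\mathcal E_\alpha(s)=(1+\alpha)\ln(1+s)+O(1)$. ∎

For $\alpha=1$, $\mathcal E_1(s)=2\operatorname{arsinh}(s/2)$, which is the one-dimensional formula of Zawacki and Abed. For $1<\alpha<2$ they proved the rate $\Delta_1/\gamma$ at each fixed observation, and supported the uniform statement numerically.

## 6. Error Analysis

Following Zawacki and Abed, we measure error by mean absolute deviation. Let $1<\alpha<2$, let $\sigma$ be two-sided, and center $Y$ so that $\mathbb EY=0$. Consider the class of queries with sensitivity $\Delta$ in the norm $\|\cdot\|_\sigma$. By duality, the largest sensitivity of the statistic $\langle t,f\rangle$ over this class is $\Delta_t=\Delta\,\Psi(t)^{1/\alpha}$.

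**Corollary 15 (Distortion at a Given Budget).** Let $0<\varepsilon<c_\alpha m$. Every scale $\gamma$ that gives $\varepsilon$-DP for this class satisfies the first inequality below, and some such scale also satisfies the second:
$$c_\alpha\,\frac{m^{1/\alpha}\Delta_t}{\varepsilon}\ \le\ \mathbb E|\langle t,\gamma Y\rangle|\ \le\ C_\alpha\,\frac{(m/\kappa)^{1/\alpha}\Delta_t}{\varepsilon}\qquad\text{for all }t .$$

*Proof.* Let $Z=\langle t,Y\rangle$ and let $Z'$ be an independent copy. Then $\frac12\mathbb E|Z-Z'|\le\mathbb E|Z|\le\mathbb E|Z-Z'|$. The variable $Z-Z'$ is SaS with scale $(2\Psi(t))^{1/\alpha}$. So $\mathbb E|Z|$ is comparable to $\Psi(t)^{1/\alpha}$, with constants depending only on $\alpha$. Now apply Theorem 10 with $s=\Delta/\gamma$. ∎

## 7. Concluding Remarks

Pure privacy from stable noise requires neither independence nor symmetry. It depends only on the largest subspace on which the spectral measure is two-sided, and jumps outside that subspace do not change the budget. For independent symmetric coordinates, formula (7) reduces the computation of the budget to one scalar equation with a unique positive root.

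Two quantitative questions remain open here. We have not shown that the factor $\kappa^{-1/\alpha}$ is optimal. Also, for a general skewed law our bounds match only when $\{\Psi\le1\}$ is convex and the budget is at most of order $m$.
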